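# A short proof of equilibrium convergence for generalized hill climbing algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnson and Jacobson showed that the equilibrium distributions of a generalized hill climbing (GHC) algorithm on a finite solution space concentrate on the global optima. Their theorem assumes regularity conditions on the generation and acceptance probabilities, the existence of a limiting distribution, and three series conditions on path probabilities between optima. This paper gives a short proof under the same hypotheses. The proof applies one identity twice: if two events are equally likely, then each is equally likely to occur without the other. The first application replaces the backward induction in the original proof and permits ties in the objective function. The second derives the balance equation between optima, from which the theorem follows without a case analysis. An example shows that the assumption of a limiting distribution cannot be dropped, even when the acceptance probabilities are monotone.

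*Keywords:* Generalized hill climbing; Simulated annealing; Local search; Markov chains; Equilibrium distribution; Convergence

## 1. Introduction

Hard discrete optimization problems are often attacked by *local search*, which moves from a solution to a better neighboring one for as long as it can. Such a search may stop at a solution that is only locally optimal. Stochastic local search algorithms therefore accept some moves that increase the objective function, and make these moves rarer as the search proceeds. *Simulated annealing* does so with an exponential acceptance rule. Hajek [5] characterizes its convergent cooling schedules under a weak reversibility assumption, and Anily and Federgruen [2] study more general acceptance probabilities.

*Generalized hill climbing* (GHC) algorithms, introduced by Johnson [7], accept a move when its cost increase does not exceed a non-negative random variable. Johnson and Jacobson [8, Theorem 3.2 and Corollary 3.3] give sufficient conditions for the equilibrium distributions of these algorithms to concentrate on the global optima. Neither reversibility nor an exponential rule is required. Their proof first eliminates the solutions that are not optima, by a backward induction in which the objective function values are taken to be distinct. It then renormalizes, states a balance equation between optima, and reaches a contradiction in two cases. No other proof of this theorem is known to the present author.

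This paper proves the same theorem by comparing an event for the stationary chain with the same event one step later. The event "the current cost is at least a given level" eliminates the solutions that are not optima. The event "the next optimum is $j$" eliminates the local optimum $j$. There is no induction, no ordering or perturbation of the costs, and no case analysis. The balance equation is derived within the argument.

The ingredients are classical. Equality of the stationary flows across a cut is found in Kelly [10, Lemma 1.4], and Connors and Kumar [4] apply cut balance to annealing. The balance equation between optima expresses the known form of the stationary distribution of a chain watched on a subset, which Aldous and Fill [1, Section 2.7.1] obtain from the ergodic theorem. Its derivation here is a version of the shift argument for induced transformations (see Kakutani [9]). Classifying each time by the next set visited is also familiar from transition path theory [6], and Betz and Le Roux [3] use related identities for perturbed chains. The final comparison of series is that of [8]. The contribution here is the reduction of the whole proof to two choices of event.

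Section 2 fixes the notation. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices, and Appendices 1 and 2 form the complete proof of the convergence theorem.

## 2. Definitions and notation

Let $\Omega$ be a finite set of solutions, with costs $c_i=c(i)\ge 0$ and neighborhoods $\eta(i)\subseteq\Omega$. Write $\Delta_{i,j}=c_j-c_i$, and partition $\Omega$ into three sets:

1. $G$, the solutions of minimum cost;
2. $L$, the solutions outside $G$ with no neighbor of strictly smaller cost;
3. $H$, the remaining solutions, each of which has a neighbor of strictly smaller cost.

The elements of $S=L\cup G$ are called *optima*.

During outer iteration $k$, a GHC algorithm repeats the following step. From the current solution $i$ it generates $j\in\eta(i)$ with probability $g_{i,j}(k)$, where these probabilities sum to one and $g_{i,j}(k)=0$ for $j\notin\eta(i)$. It moves to $j$ if $R_k(i,j)\ge\Delta_{i,j}$, where $R_k(i,j)$ is a non-negative random variable, and otherwise stays at $i$. The transition matrix $P(k)$ therefore has entries

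$$P_{i,j}(k)=g_{i,j}(k)\Pr\bigl(R_k(i,j)\ge\Delta_{i,j}\bigr),\qquad j\in\eta(i),\ j\ne i. \tag{1}$$

The other off-diagonal entries are zero, and the diagonal makes each row sum to one. A move that does not increase the cost is always accepted.

The standing conditions, labeled as in [8], are the following.

(a) For each $k$, every solution can be reached from every other by steps of positive generation probability.

(b) For $j\in\eta(i)$, the sequence $g_{i,j}(k)$ has a positive limit.

(c) For $j\in\eta(i)$ and every $k$, $\Pr(R_k(i,j)\ge\Delta_{i,j})>0$.

(d) For $j\in\eta(i)$ with $c_j>c_i$, $\Pr(R_k(i,j)\ge\Delta_{i,j})\to0$ as $k\to\infty$.

By (a) and (c), $P(k)$ is irreducible. A finite irreducible chain visits every state almost surely and has a unique stationary distribution, all of whose entries are positive [11, Chapter 1]. This is the only result quoted in the proofs. The stationary distribution of $P(k)$ is denoted by $\pi(k)$ and called the *equilibrium distribution*.

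**Definition 2.1.** Let $i,j\in S$ be distinct. A *path* from $i$ to $j$ is a sequence $i=l_0,l_1,\dots,l_d=j$ with $l_1,\dots,l_{d-1}\in H$ whose probability $\prod_{m=0}^{d-1}P_{l_m,l_{m+1}}(k)$ is positive. The *path probability* $P_k(i\to j)$ is the sum of the probabilities of all such paths.

Thus $P_k(i\to j)$ is the probability that the chain started at $i$ has $j$ as its first optimum after time zero.

**Definition 2.2.** Set $\omega(k)=\sum_{i\in S}\pi_i(k)$, and $\delta_i(k)=\pi_i(k)/\omega(k)$ for $i\in S$.

## 3. Proof of convergence

Fix $k$, and let $X_0,X_1,\dots$ be the chain with transition matrix $P(k)$ and initial distribution $\pi(k)$. The sequences $(X_0,X_1,\dots)$ and $(X_1,X_2,\dots)$ have the same law. Hence an event $A$ defined from the first sequence is as likely as the event $B$ defined in the same way from the second. Subtracting $\Pr(A\cap B)$ gives

$$\Pr(A\setminus B)=\Pr(B\setminus A). \tag{2}$$

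Each of the two theorems below comes from one application of (2).

**Theorem 3.1.** *Under conditions* (a)–(d), $\pi_h(k)\to0$ *for every* $h\in H$. *Consequently* $\omega(k)\to1$.

**Proof.** See Appendix 1.

The local optima are controlled by three quantities from [8].

**Definition 3.1.** For each $k$, let

$$\begin{aligned}
P_k(\mathit{Min\_Path})&=\min\{P_k(j\to q): j\in L,\ q\in S\setminus\{j\},\ P_k(j\to q)>0\},\\
P_k(\mathit{Max\_Path})&=\max\{P_k(i\to j): i\in G,\ j\in L\},\\
P_k(\mathit{Max\_Prod})&=\max\{\delta_i(k)P_k(i\to j): i,j\in L,\ i\ne j\}.
\end{aligned}$$

An empty minimum is one and an empty maximum is zero.

In [8] the minimum also includes terms with $q=j$. These can only lower it, so condition (e) of [8] implies condition (e) below.

**Theorem 3.2.** *Assume* (a)–(d). *Then for every* $j\in L$ *and every* $k$,

$$\delta_j(k)\,P_k(\mathit{Min\_Path})\le P_k(\mathit{Max\_Path})+|L|\,P_k(\mathit{Max\_Prod}). \tag{3}$$

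*Suppose in addition that* $\lim_{k\to\infty}\pi(k)$ *exists and that*

(e) $\sum_k P_k(\mathit{Min\_Path})=\infty$,

(f) $\sum_k P_k(\mathit{Max\_Path})<\infty$,

(g) $\sum_k P_k(\mathit{Max\_Prod})<\infty$.

*Then*

$$\lim_{k\to\infty}\delta_j(k)=0\ \text{ for all } j\in L,\qquad \lim_{k\to\infty}\sum_{i\in G}\pi_i(k)=1. \tag{4}$$

**Proof.** See Appendix 2.

The two statements in (4) are Theorem 3.2 and Corollary 3.3 of [8]. Inequality (3) and Theorem 3.1 also give the following criterion immediately. It involves neither the series nor an assumption that the limit exists.

**Corollary 3.1.** *Under* (a)–(d), *conclusion* (4) *holds whenever*

$$\frac{P_k(\mathit{Max\_Path})+P_k(\mathit{Max\_Prod})}{P_k(\mathit{Min\_Path})}\longrightarrow0 .$$

One point of interpretation remains. Definition 2.1 lets a path pause in $H$ when a candidate is rejected. This is what makes path probabilities the transition probabilities between optima, which is how [8] uses them. Read literally, however, the definition in [8] requires a positive generation probability at every step, and so may exclude such pauses. The next result covers that reading as well. It is not needed otherwise.

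**Proposition 3.1.** *Theorem* 3.2, *apart from the constants in* (3), *and Corollary* 3.1 *remain valid if each path probability is summed only over a subfamily of the paths, provided that the subfamily contains every path with no repeated solution.*

**Proof.** See Appendix 3.

## 4. Illustrative examples

Both examples use $\Omega=\{p,q,r\}$ with costs $0,1,2$, respectively. The only neighbor of $p$ or $q$ is $r$, and $r$ generates $p$ and $q$ with probability $1/2$ each. Hence $G=\{p\}$, $L=\{q\}$ and $H=\{r\}$.

Let $R_k(p,r)$ equal $2$ with probability $\alpha_k$, and let $R_k(q,r)$ equal $1$ with probability $\beta_k$. Both are zero otherwise. Conditions (a)–(d) hold if $\alpha_k$ and $\beta_k$ are positive and tend to zero. The vector $\pi(k)$ is proportional to $(1/\alpha_k,1/\beta_k,2)$, and

$$\delta_q(k)=\frac{\alpha_k}{\alpha_k+\beta_k},\quad P_k(\mathit{Min\_Path})=\frac{\beta_k}{2},\quad P_k(\mathit{Max\_Path})=\frac{\alpha_k}{2},\quad P_k(\mathit{Max\_Prod})=0.$$

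### 4.1. Convergence without condition (e)

Take $\alpha_k=k^{-3}$ and $\beta_k=k^{-2}$. Condition (e) fails, but Corollary 3.1 gives (4). Inequality (3) reads $\delta_q(k)\le1/k$, and the exact value is $1/(k+1)$.

### 4.2. Monotone acceptance without a limiting distribution

Take $\alpha_k=k^{-2}$. Define $n_1=1$ and $n_{m+1}=2n_m^2$, and put $\beta_k=n_m^{-2}$ for $n_m\le k<n_{m+1}$. The $m$th block contributes $2-1/n_m\ge1$ to $\sum_k\beta_k$, so (a)–(g) all hold. However, $\delta_q(n_m)=1/2$ for every $m$, so (4) fails.

The existence of $\lim_k\pi(k)$ therefore cannot be removed from Theorem 3.2. Since $\alpha_k$ and $\beta_k$ are nonincreasing, the example also shows that monotone acceptance probabilities do not guarantee this limit, contrary to a remark following Theorem 3.2 in [8]. The theorem itself is unaffected.

## 5. Implications and conclusions

The proof separates the roles of the hypotheses. Conditions (a) and (c) provide the stationary chain and a path out of each local optimum, which already give (3). Conditions (b) and (d) remove the mass from $H$. Conditions (e)–(g) force $\liminf_k\delta_j(k)=0$ for each $j\in L$, and the existence of the limit is used only to replace this lower limit by a limit.

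As in [8], the results concern the equilibrium distributions $\pi(k)$. They make no claim about the distribution of the algorithm when each inner loop has a fixed finite length.

## Appendix 1. Proof of Theorem 3.1

Let $h\in H$, and choose $l\in\eta(h)$ with $c_l<c_h$. Apply (2) to

$$A=\{c(X_0)\ge c_h\},\qquad B=\{c(X_1)\ge c_h\}.$$

The event $A\setminus B$ contains $\{X_0=h,\ X_1=l\}$, and the move from $h$ to $l$ is always accepted. The event $B\setminus A$ requires an accepted move that increases the cost. Hence

$$\pi_h(k)\,g_{h,l}(k)\le\Pr(A\setminus B)=\Pr(B\setminus A)\le\max_{\substack{i\in\Omega,\ j\in\eta(i)\\ c_j>c_i}}\Pr\bigl(R_k(i,j)\ge\Delta_{i,j}\bigr).$$

The right side tends to zero by (d), and $g_{h,l}(k)$ has a positive limit by (b). Thus $\pi_h(k)\to0$. Since $H$ is finite, $\omega(k)\to1$. □

## Appendix 2. Proof of Theorem 3.2

Let $j\in L$. For $n=0,1$, let $Y_n$ be the first optimum in the sequence $X_n,X_{n+1},\dots$. Apply (2) to

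$$A=\{Y_0=j\},\qquad B=\{Y_1=j\}.$$

If $X_0\in H$ then $Y_0=Y_1$, and if $X_0\in S$ then $Y_0=X_0$. Therefore

$$A\setminus B=\{X_0=j,\ Y_1\ne j\},\qquad B\setminus A=\{X_0\in S\setminus\{j\},\ Y_1=j\}.$$

After division by $\omega(k)$, identity (2) becomes

$$\delta_j(k)\sum_{q\in S\setminus\{j\}}P_k(j\to q)=\sum_{i\in S\setminus\{j\}}\delta_i(k)\,P_k(i\to j). \tag{5}$$

By irreducibility there is a shortest route of positive probability from $j$ to the nonempty set $S\setminus\{j\}$. Its interior lies in $H$, so it is a path. The sum on the left of (5) is therefore at least $P_k(\mathit{Min\_Path})$. On the right, the terms with $i\in G$ total at most $P_k(\mathit{Max\_Path})$, because $\sum_i\delta_i(k)=1$. Each remaining term is at most $P_k(\mathit{Max\_Prod})$. This proves (3).

By (3), (f) and (g), the series $\sum_k\delta_j(k)P_k(\mathit{Min\_Path})$ converges. The sequence $\delta_j(k)=\pi_j(k)/\omega(k)$ has a limit, since $\pi(k)$ converges and $\omega(k)\to1$. By (e), this limit must be zero. Finally,

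$$\sum_{i\in G}\pi_i(k)=\omega(k)\Bigl(1-\sum_{j\in L}\delta_j(k)\Bigr)\longrightarrow1. \qquad\square$$

## Appendix 3. Proof of Proposition 3.1

The argument is the usual erasure of loops; compare [3, Proposition 2.8]. Write $P'_k(i\to j)$ for the sum over the subfamily. It suffices to find a constant $C$ such that, for all large $k$ and all distinct $i,j\in S$,

$$P'_k(i\to j)\le P_k(i\to j)\le C\,P'_k(i\to j). \tag{6}$$

Indeed, (6) shows that each quantity in Definition 3.1 changes by at most a factor $C$ for large $k$. This affects neither (e)–(g) nor the hypothesis of Corollary 3.1.

The first inequality is immediate. For the second, use (b) to choose $\gamma\in(0,1)$ such that $g_{x,y}(k)\ge\gamma$ for all $y\in\eta(x)$ and all large $k$. From any $h\in H$, at most $|H|$ strictly improving moves lead to $S$. The chain started at $h$ thus reaches $S$ before returning to $h$ with probability at least $\rho=\gamma^{|H|}$. Consequently the probabilities of all closed walks at $h$ inside $H$, including the empty walk, sum to at most $\sum_{m\ge0}(1-\rho)^m=1/\rho$.

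Given a path from $i$ to $j$, cut out the segment between the first and last visits to its first interior solution. Do the same at the next remaining solution, and continue. The result is a path with no repeated solution, together with one closed walk in $H$ at each of its at most $|H|$ interior solutions. These pieces determine the original path, and the product of their probabilities is its probability. Summing over all choices of the pieces gives (6) with $C=\rho^{-|H|}$. □
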